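# Lower bounds for the adversarial satisfiability problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial satisfiability (AdSAT), an adversary chooses the negations on a given graph of clauses and tries to make the formula unsatisfiable. The cavity method predicts that on random graphs he can do little better than to balance every variable. We prove that no efficient rule succeeds on all graphs unless the polynomial hierarchy collapses. For every fixed clause length $K\ge3$, degree bound and girth bound, AdSAT is either trivial or $\Sigma_2^p$-complete, even with a gap of a constant fraction of the clauses. For $K=3$ the jump occurs at degree 4. We then limit the adversary on locally tree-like graphs with $K=3$. At degree at most 6 and large girth, he cannot push the entropy of near-solutions appreciably below the Bethe entropy of balanced formulas. On random graphs of density at most 1.8, with high probability every choice of negations is satisfiable. This disproves a numerical estimate of about 1.5 for the threshold.

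## 1 Introduction

Take $N$ Boolean variables and $M$ clauses, each clause being a set of $K$ variables. We call this structure a graph $G$. An adversary chooses the negations $\mathcal J$, and a player then chooses an assignment $x$. The value of the game is

$$E(G)=\max_{\mathcal J}\ \min_x\ \#\{\text{violated clauses}\},$$

and AdSAT asks whether $E(G)>0$. Negations are *balanced* if, for each variable, the numbers of negated and non-negated occurrences differ by at most one. The *girth* is the least number of clauses on a cycle of the factor graph.

Castellana and Zdeborová [1] studied this game on random graphs by the cavity method and found balancing to be essentially optimal. For $K=3$ they predicted that the adversary wins from degree $L=11$ on regular graphs, and from density $M/N=\alpha_a\approx3.39$ on Poissonian graphs. In their simulations he won much earlier, which they attributed to finite size.

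Bardoscia, Nagaj and Scardicchio [2] concluded instead from simulations that $\alpha_a\lesssim1.5$. They also solved $K=2$ in polynomial time, noted that AdSAT lies in $\Sigma_2^p$, and asked whether it lies in NP.

Our first result answers that question, and shows that the conclusion of [1] cannot be extended to all sparse graphs. Let $\mathcal G(K,L,g)$ be the class of graphs with clause length $K$, degrees at most $L$ and girth at least $g$.

**Theorem 1.** *Fix $K\ge3$, $L$ and $g$. Either $E(G)=0$ for all $G\in\mathcal G(K,L,g)$, or AdSAT on this class is $\Sigma_2^p$-complete. In the second case there is $\varepsilon=\varepsilon(K,L,g)>0$ such that distinguishing $E(G)\ge\varepsilon M$ from $E(G)=0$ is $\Sigma_2^p$-hard, even among graphs on which every balanced choice of negations is satisfiable.*

*For $K=3$ and no restriction on the girth, the second case holds exactly when $L\ge4$. For $K=3$ and $L\ge12$ it holds for every $g$.*

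So AdSAT is in neither NP nor coNP unless the hierarchy collapses. The closest earlier results are the jump of ordinary SAT from trivial to NP-complete as the degree grows [3, 4], and the $\Pi_2^p$-completeness of choosability [5]. The difficulty here is that the adversary also controls the negations inside every gadget.

The other two results limit the adversary when short cycles are rare. Put

$$\lambda=\frac{\sqrt5-1}2,\qquad c=\ln4+\frac52\ln\lambda=0.18326\ldots$$

**Theorem 2.** *For every $\delta>0$ there is $g$ such that, for all $G\in\mathcal G(3,6,g)$ and all negations, at least $\exp(N\ln2-cM-\delta N)$ assignments violate at most $\delta N$ clauses.*

On $L$-regular graphs the exponent $\ln 2-cL/3$ equals 0.5710, 0.4488 and 0.3266 for $L=2,4,6$. These are the balanced Bethe entropies in Table 1 of [1].

**Theorem 3.** *Let $K=3$, and let $G$ be a random Poissonian graph of density $\alpha\le1.8$ or a random regular graph of degree $L\le6$. With high probability, every choice of negations on $G$ is satisfiable, and a solution can be found in expected polynomial time with unit-cost real arithmetic.*

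The best earlier lower bound on $\alpha_a$ that we know is 0.918, up to which the clauses can be matched to distinct variables [6]. Theorems 2 and 3 come from an algorithm that inserts clauses and resamples locally. Galanis, Štefankovič and Zhang [7] analyse an algorithm of this kind up to the reconstruction threshold, for large $K$ and random negations. Here the negations may depend arbitrarily on the graph.

Section 2 proves Theorem 1. Section 3 bounds reconstruction on trees uniformly in the negations. Section 4 turns this bound into an entropy bound and proves Theorem 2. Section 5 treats random instances, and Section 6 concludes.

## 2 AdSAT as a quantified formula

We reduce from the following problem.

**Theorem (Haviv, Regev and Ta-Shma [8]).** *There are constants $B$ and $\varepsilon_0>0$ such that, for 3-CNF formulas $F(u,v)$ in which each variable occurs at most $B$ times, it is $\Sigma_2^p$-hard to distinguish two cases:*

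- *(Y) for some $u$, every $v$ violates at least a fraction $\varepsilon_0$ of the clauses;*
- *(N) for every $u$, some $v$ satisfies $F$.*

### 2.1 Gadgets that tolerate all negations

For now, clauses may have one, two or three variables. A *wire* is a variable lying in at most two clauses. Whatever the negations are, the player can *give* a wire to either of its clauses, that is, set it so as to satisfy that clause. Each gadget has *intended* negations, which the adversary is free to ignore.

A **splitter** has an input wire $w$, output wires $w',w''$ and private variables $y_0,y_1,y_2$. With its intended negations it reads

$$(w\vee\bar y_0)(y_0\vee\bar y_1)(y_0\vee\bar y_2)(y_1\vee y_2\vee\bar w')(y_1\vee y_2\vee\bar w'').$$

A **valve** has input $w$, output $w'$ and private variables $y_0,\dots,y_4$:

$$(w\vee\bar y_0)(y_0\vee\bar y_1)(y_0\vee\bar y_2)(y_0\vee\bar y_3)(y_1\vee y_2\vee\bar y_4)(y_4\vee y_3\vee\bar w').$$

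If either formula is satisfied, a true output implies a true input.

**Lemma 1.** *For arbitrary negations, a splitter or valve can be satisfied if it is given its input, and also if it is given all its outputs. A valve in which $y_0$ is balanced can be satisfied without any wire.*

*Proof.* Suppose the outputs are given. Use $y_0$ for the first clause, and each neighbour $y_i$ for the clause $\{y_0,y_i\}$. In a valve, use $y_4$ for the fifth clause.

Suppose a splitter is given its input, so that its first clause holds. The next two clauses can be satisfied by choosing $y_0$, except for at most one value of $(y_1,y_2)$. The last two exclude at most one value each. One of the four values remains. (These four clauses form the theta graph shown to be always satisfiable in [2].)

In a valve, suppose that the first clause holds and that $y_0$ satisfies some clause $\{y_0,y_i\}$. Then $y_i$ and $y_4$ are free to satisfy the last two clauses, and the other two neighbours of $y_0$ satisfy their own clauses. This situation can be reached when the input is given. It can also be reached when $y_0$ is balanced, because the value of $y_0$ that satisfies the first clause satisfies a second one. ∎

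Each variable of $F$ gets a **source** with two output wires $w_+,w_-$, one for each of its literals. The source of a variable $v_j$ is

$$(v_j\vee\bar w_+)(\bar v_j\vee\bar w_-).$$

For arbitrary negations the player can *release* whichever output he likes, meaning that he satisfies the source when it is given only the other output.

The source of a variable $u_j$ has clauses

$$\{y_+,y_-\},\quad\{y_+,y_-\},\quad(y_+\vee\bar w_+),\quad(y_-\vee\bar w_-).$$

Through the negations of the first two clauses, the adversary can force either one of $y_+,y_-$ to be false, and with it the corresponding output. For arbitrary negations, these two clauses allow at least two values of $(y_+,y_-)$. One of the two variables can therefore take both values, so the player can release at least one output.

### 2.2 The reduction

Let $F$ have $m$ clauses. For each literal, attach to its source wire a tree of splitters with one leaf wire per occurrence. Pass each leaf wire through a valve. For each clause of $F$, add a *test clause* on the corresponding valve outputs, with intended negations all positive. The resulting graph $G_1$ has $O(m)$ clauses and degrees at most 4.

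*In case (N), $E(G_1)=0$.* Given the negations, choose for each $u_j$ an output that can be released, and declare its literal true. This defines $u$. Choose $v$ satisfying $F$. Give all wires of true literals in the direction of the test clauses, and all wires of false literals in the direction of the sources. Every source can be satisfied, Lemma 1 handles every splitter and valve, and every test clause receives a wire.

*In case (Y), $E(G_1)\ge\varepsilon_0m/B$.* Use the intended negations, and force to false the outputs of the literals that are false under the promised $u$. Given any assignment of $G_1$, read $v$ from the sources. Call a variable of $F$ spoiled if a clause is violated in its source, splitters or valves. Each clause of $F$ that is false under $(u,v)$ has a violated test clause or contains a spoiled variable. A violated clause of $G_1$ thus accounts for at most $B$ false clauses of $F$.

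*In both cases, all balanced negations are satisfiable.* The valves then need no wire. Give their outputs to the test clauses, and give all other wires towards the sources.

### 2.3 Girth and clause length

To *subdivide* an occurrence of $y$ in a clause $a$, replace it by a new wire $y'$ and add the clause $\{y,y'\}$. This does not change $E$:

- If the literal was $\ell$, the adversary can put $y'$ in $a$ and use $(\ell\vee\bar y')$. The least number of violations does not decrease.
- Conversely, the player treats the negation of $y$ in $\{y,y'\}$ as its negation in $a$. He gives $y'$ to $a$ if $y$ satisfies $\{y,y'\}$, and to $\{y,y'\}$ otherwise.

The second correspondence preserves balance at the old variables. Subdividing every occurrence $g$ times yields girth at least $g$.

We lengthen the clauses by adapting the forcing argument of [4]. Suppose that some graph in $\mathcal G(K,L,g)$ has $E>0$. By Hall's theorem, $L>K\ge3$. Take such a graph $G_0$ with the fewest clauses. In one clause $a_0$, replace one variable by a new variable $z$, and call the result a **forcer**.

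A forcer is satisfiable for all negations, since minimality handles the clauses other than $a_0$, and $z$ handles $a_0$. If it inherits unsatisfiable negations from $G_0$, with $z$ negated, then $z$ is false in all its solutions.

Fill every short clause up to length $K$ with the variables $z$ of private forcers. The player can satisfy the forcers and otherwise ignore them. With the inherited negations and $z$ positive in the filled clause, using $z$ costs him a violation inside its forcer. Hence $E$ is unchanged, and balanced negations remain satisfiable. The final graph lies in $\mathcal G(K,L,g)$ and has $O(m)$ clauses. This proves hardness, and membership in $\Sigma_2^p$ is immediate.

For $K=3$, Tovey [3] proved that all formulas of degree at most 3 are satisfiable and that some formula of degree 4 is not. For $L=12$, give each variable six occurrences of each sign and distribute the occurrences at random among $M=4N$ clauses. A fixed assignment makes exactly half of them true, so it is a solution with probability at most

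$$(3M+1)\,\lambda^{-3M/2}\left(\frac{(1+\lambda)^3-1}{8}\right)^M=(3M+1)e^{-cM}.$$

Since $4c>\ln2$, the formula is unsatisfiable with high probability. It has girth at least $g$ with probability bounded away from zero. This completes the proof of Theorem 1. ∎

## 3 Broadcasting on trees with arbitrary negations

From now on $K=3$, and we write assignments as spins $x_i=\pm1$. Distances count clauses. The ball $B_r(i)$ consists of the variables within distance $r$ of $i$, together with the clauses they contain.

We use the weights of Achlioptas and Peres [9]. If clause $a$ has $t\ge1$ true literals, put $\psi_a=4\lambda^{t+1}$, and otherwise put $\psi_a=0$. Averaging $\psi_a$ over any two of its spins gives 1.

On a tree with $n$ variables, $2^{-n}\prod_a\psi_a$ is therefore a probability measure with unbiased spins, which we call the *broadcast measure*. Under it $\mathbb E\ln\psi_a=c$, and two spins of a clause have correlation $\pm\theta$, where $\theta=\lambda^3$.

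For a tree rooted at $i$, let $\beta=\sum_\omega\sqrt{P_+(\omega)P_-(\omega)}$ be the Bhattacharyya coefficient of the laws of the spins at depth $r$ given $x_i=\pm1$. Let $\sigma_r(i)$ be the maximum of $1-\beta^2$ over all negations and all deletions of clauses. The posterior mean $m$ of the root satisfies $\beta=\mathbb E\sqrt{1-m^2}$, so $\mathbb E m^2\le\sigma_r(i)$.

**Lemma 2.** *There are $A$ and $\rho_0<1$ such that $\sigma_r\le A\rho_0^r$ on every tree with degrees at most 6, and $\mathbb E\sigma_r\le A\rho_0^r$ on the Galton–Watson tree with Poisson$(d)$ clauses per variable, for $d\le5.4$.*

*Proof.* The coefficient $\beta$ is a product over the clauses at the root. Consider one of them. Given that the root literal is true, respectively false, the other two literals have the following laws on $(FF,FT,TF,TT)$:

$$P=(\lambda^2,\lambda^3,\lambda^3,\lambda^4),\qquad Q=(0,\lambda^2,\lambda^2,\lambda^3).$$

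Suppose their subtrees have coefficients $\beta',\beta''$. Let $\ell_y(\omega)$ be the likelihood of the boundary $\omega$ given the pair of literals $y$. Define vectors $U_\omega=(\sqrt{P_y\ell_y(\omega)})_y$ and $V_\omega=(\sqrt{Q_y\ell_y(\omega)})_y$. The factor of this clause is $\sum_\omega|U_\omega||V_\omega|$. It is at least the trace norm of $\sum_\omega U_\omega V_\omega^{T}$, which is

$$\Phi(\beta',\beta'')=\left\|\,\mathrm{diag}(\sqrt P)\left[\begin{pmatrix}1&\beta'\\\beta'&1\end{pmatrix}\otimes\begin{pmatrix}1&\beta''\\\beta''&1\end{pmatrix}\right]\mathrm{diag}(\sqrt Q)\,\right\|_1 .$$

This is the fidelity bound of quantum information theory [10]. It remains valid when $\beta',\beta''$ are only lower bounds. Indeed, revealing each child with a suitable probability makes them exact and can only lower the factor. A deleted clause contributes $1\ge\Phi$.

Now take $\beta'=\beta''=\beta$ and $z=1-\beta^2$. The antisymmetric vector gives the singular value $\lambda^{5/2}z$. On the symmetric subspace, the two nonzero columns have Gram matrix

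$$\Gamma=\begin{pmatrix}\lambda^2(2\beta^2+\lambda^3z^2)&\sqrt2\lambda^{5/2}\beta(1-\lambda z)\\ \sqrt2\lambda^{5/2}\beta(1-\lambda z)&\lambda^3(1-\lambda z)^2\end{pmatrix}.$$

Since $\operatorname{tr}\Gamma+2\sqrt{\det\Gamma}=1-2\lambda^2z$, we obtain

$$\Phi(\beta,\beta)=\lambda^{5/2}z+\sqrt{1-2\lambda^2z}.$$

We claim that for some $\rho_0<1$,

$$5.4\,(1-\Phi)\le-\rho_0\ln\beta,\qquad -5\ln\Phi\le-\rho_0\ln\beta. \tag{1}$$

Divided by $-\ln\beta$, both left sides have limits below 0.9 as $z\to0$ and tend to 0 as $z\to1$. So it suffices to prove the strict inequalities with $\rho_0=1$ on $0<z<1$.

For the first, expand $-\frac12\ln(1-z)-5.4(1-\Phi)$ in powers of $z$. For $k\ge7$, the coefficient of $z^k$ is at least $(1-5.4(2\lambda^2)^k)/2k>0$. The first six terms sum to at least $zh(z)$, where

$$h(z)=0.0589-0.144z+0.016z^2+0.053z^3+0.061z^4+0.061z^5.$$

This function is convex on $[0,1]$, with $h(0.565)>0.0019$ and $|h'(0.565)|<0.001$. Hence it is positive there.

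For the second, put $w=\sqrt{1-2\lambda^2z}$. The derivative of $5\ln\Phi-\frac12\ln(1-z)$ has the sign of

$$\tfrac92\sqrt\lambda\,w^3-4w^2+\sqrt\lambda\,(\tfrac12-5\lambda^3)\,w+5\lambda^3 .$$

The minimum of this cubic over $w>0$ is $0.0026\ldots$, attained at $w\approx0.8156$. This proves (1).

For degrees at most 6, iterate $\beta_{r+1}=\Phi(\beta_r,\beta_r)^5$ from $\beta_0=0$. By (1), $-\ln\beta_r$ decays geometrically. A sixth clause at the root only changes $A$.

On the Poisson tree, define $\beta_0=0$ and $\beta_{r+1}=\prod_a\Phi(\beta_r',\beta_r'')$ recursively from the subtrees, and let $b_r=\mathbb E\beta_r$. Since $\Phi$ is convex in each argument,

$$b_{r+1}\ge e^{-d(1-\Phi(b_r,b_r))}\ge b_r^{\rho_0},$$

and $b_1\ge e^{-d}$. Finally $\mathbb E\sigma_r\le2(1-b_r)$. ∎

## 4 Computation of the entropy bound

Fix $A_0$ and $\rho<1$. A graph is *$g$-good* if, for every variable $i$, the ball $B_g(i)$ is a tree and

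$$\sigma_r(i)\le A_0\rho^r,\qquad\theta^{2r}|B_r(i)|\le A_0\rho^r\qquad(r\le g). \tag{2}$$

Its degrees are then bounded by some $\Delta=\Delta(A_0)$.

**Proposition.** *Given $A_0,\rho,r$ and $\delta>0$, there is $g$ with the following property. On every $g$-good graph, for all negations, there is a random assignment $x$ with*

$$H(x)\ge N\ln2-cM-\delta N,\qquad\sum_i d_{TV}\big(x|_{B_r(i)},\ \text{broadcast measure}\big)\le\delta N.$$

*It can be sampled in polynomial time with unit-cost real arithmetic.*

The proof inserts the clauses gradually and tracks an entropy deficit $D$. We show that $D$ grows at rate at most $CD$ plus an arbitrarily small error, as in Yau's relative entropy method [11].

### 4.1 The algorithm

Fix a small $\varepsilon>0$ and put $\phi_a=(1-\varepsilon)\psi_a+\varepsilon$, so that $\varepsilon\le\phi_a\le2$. Constants $C$ depend only on $A_0,\rho,\varepsilon$. Constants $C_R$ may also depend on a large even integer $R$.

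A state consists of spins $x$ and labels $\xi_a\in\{0,1\}$ marking the *active* clauses. Write $W=\prod_a\phi_a^{\xi_a}$. Initially no clause is active and the spins are uniform.

The *block* of $i$ is the set of variables joined to $i$ by paths of at most $R-1$ active clauses. Given fields $f_i$, to *resample* a set means to redraw its spins with probability proportional to $We^{f\cdot x}$, keeping the other spins fixed.

Colour the variables and clauses with $\chi\le C_R$ colours, so that equal colours are more than $2R+4$ apart. A move is specified by a colour, a probability $p$ and fields $f$. It is of one of two kinds.

- **Relaxation.** Each variable of that colour, independently with probability $p$, resamples its block.
- **Insertion.** Each inactive clause of that colour, independently with probability $p$, becomes active and resamples the union of the former blocks of its three variables.

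We will make boundedly many moves, and take $g$ much larger than their total range. The labels are always independent. Moreover,

> (I) given $\xi_a=0$, the states on the three branches at $a$, up to depth $R$, are independent.

Indeed, the run then agrees with the run on the graph without $a$, where these branches depend on disjoint sets of coins.

An *$n$-lift* replaces each node of the factor graph by $n$ copies, and each edge by a perfect matching. We run the same moves on every lift, with inherited negations, colours and fields. The law of the state on a ball is then the same on all lifts.

Put $u_i=\mathbb Ex_i$ and $\Lambda=\Delta+1$, and define

$$D_0=\sup_{\text{lifts}}\Big\{N\ln2-\frac1n\big(H(x\mid\xi)+\mathbb E\ln W\big)\Big\},\qquad D=D_0+\Lambda\|u\|^2 .$$

The supremum includes the graph itself. Initially $D=0$.

We use the fields $f=-2\Lambda u$. Suppose some moves with these fields change $u$ to $u'$, and increase

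$$\mathcal F=\tfrac1n\big(H(x\mid\xi)+\mathbb E\ln W+\mathbb E f\cdot x\big)$$

by at least $S$ on every lift. Expanding $\|u'\|^2$ gives

$$D'\le D-S+\Lambda\|u'-u\|^2. \tag{3}$$

### 4.2 The deficit controls local laws

The state on a subtree $A$ consists of its spins and the labels of its clauses. Let $\mu$ be the reference law on $A$: the labels have their true law, and given them the spins have law $2^{-|A|}\prod_{a\subset A}\phi_a^{\xi_a}$. Let $\mathsf k(A)$ be the relative entropy of the true law with respect to $\mu$.

**Lemma 3.** *We have $\|u\|^2\le D$. For each fixed $r$ and large enough $g$, also $\sum_i\mathsf k(B_r(i))\le C^{r+1}D$.*

*Proof.* We use the counting argument behind the entropy inequalities of [12, 13]. Put $B_r(a)=\bigcup_{i\in a}B_r(i)$. Assign to each node $v$ of the factor graph a set $A_v$. For clauses take $A_a=B_r(a)$. For variables take either $A_i=B_r(i)$ for all $i$, or $A_i=B_{r+1}(i)$ for all $i$. For an edge $e=(i,a)$, let $A_e$ be the smaller of the nested sets $A_i,A_a$. Let $X_v,X_e$ be the states on these sets.

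The state of an $n$-lift attaches a value of $X_v$ to each copy of $v$, and is determined by these values. By Chebyshev's inequality, their frequencies are within $o(1)$ of the law of $X_v$ with probability $1-o(1)$, uniformly over lifts as $n\to\infty$.

There are $\exp(n\sum_vH(X_v)+o(n))$ ways to attach values with such frequencies. A uniformly random matching over $e$ is consistent with given values with probability at most $\exp(-nH(X_e)+o(n))$, the inverse of a multinomial coefficient. Some lift has at most the expected number of consistent choices. On it,

$$\frac1nH(x,\xi)\le\sum_vH(X_v)-\sum_eH(X_e)+o(1).$$

The nodes and edges whose sets contain a given variable or clause form a tree, which has one more node than edges. Each term of $-\ln\mu$ is therefore counted exactly once in the alternating sum, and we get

$$\sum_v\mathsf k(A_v)-\sum_e\mathsf k(A_e)\le D_0 .$$

Let $a_r=\sum_i\mathsf k(B_r(i))$ and $c_r=\sum_a\mathsf k(B_r(a))$. The two choices of $A_i$ give

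$$c_r\le D_0+\Delta a_r,\qquad a_{r+1}\le D_0+2c_r .$$

Since $a_0\le\|u\|^2$, we have $0\le c_0\le D-\|u\|^2$. Induction on $r$ finishes the proof. ∎

### 4.3 The messages are small

Let $\gamma_i$ be the relative entropy of the law on $B_R(i)$ with respect to the law obtained from it by resampling the block of $i$. By Pinsker's inequality, expectations of bounded functions under these two laws differ by $O(\sqrt{\gamma_i})$.

For a directed edge $e=(i\to a)$, consider the branch at $i$ away from $a$, with its current labels and the fields $f$. Let $m_e^r$ be the Gibbs mean of $x_i$ in this branch, with the spins at depth $r$ fixed to their current values. These are belief propagation (BP) messages. Put $q_e^r=\mathbb E(m_e^r)^2$.

**Lemma 4.** *There is $\kappa<1$, independent of $R$, such that $\sum_i\gamma_i\le\eta N$ implies*

$$\sum_e(q_e^R)^2\le C(D+\eta N+\kappa^RN).$$

*Proof.* Put

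$$d_r(i)=\mathsf k(B_r(i))+\Big(\sum_{j\in B_r(i)}|f_j|\Big)^2 .$$

By Lemma 3, $\sum_id_r(i)\le C_1^{r+1}D$ for some $C_1\ge1$. Set $\tau=1/(2C_1)$. A small $\zeta>0$ will be chosen in Step 3. Constants $C_\zeta$ may depend on it.

*Step 1: large messages are very rare under $\mu$.* Let $\bar m_e^r$ be the message with zero fields. Under $\mu$ it is a posterior mean. Since $\phi_a$ mixes $\psi_a$ with an absent clause, $\mu$ is a mixture of broadcast measures on subgraphs. Hence $\mathbb E_\mu(\bar m_e^r)^2\le A_0\rho^r$.

View $\bar m_e^r$ as a function of the messages entering at depth $r_0$. Because $\varepsilon\le\phi_a\le2$, each BP step contracts differences of log-likelihood ratios by a fixed factor (Birkhoff's contraction for positive matrices). Changing one input arbitrarily therefore has an effect exponentially small in $r_0$.

Choose $k$ with $\rho^k<\tau$. Choose $r_0$ so that changing $k$ inputs moves the output by at most $\zeta/8$. Zero inputs give zero output, so there is $\zeta'>0$ such that inputs of size at most $\zeta'$ give an output of size at most $\zeta/8$.

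Thus $|\bar m_e^r|>\zeta/4$ requires more than $k$ inputs of size above $\zeta'$. Given the state up to depth $r_0$, the inputs are independent, and each is that large with probability at most $C_\zeta\rho^r$. Therefore

$$\mu(|\bar m_e^r|>\zeta/4)\le C_\zeta\tau^r .$$

*Step 2: large messages under the true law.* Every event $\mathcal E$ on $B_r(i)$ satisfies $\mathbb P(\mathcal E)\le2\mu(\mathcal E)+\mathsf k(B_r(i))$. Also $|m_e^r-\bar m_e^r|\le\sum_{j\in B_r(i)}|f_j|$. So

$$\mathbb P(|m_e^r|>\zeta/2)\le C_\zeta(\tau^r+d_r(i)).$$

For $r\le r'\le R$, the message $m_e^{r'}$ is the average of $m_e^r$ under the Gibbs measure of the branch with depth $r'$ fixed. If $|m_e^{r'}|>\zeta$, this measure gives probability at least $\zeta/2$ to the event $|m_e^r|>\zeta/2$.

After the block of $i$ is resampled, the conditional law of the relevant spins is this Gibbs measure tilted by $\phi_a^{\xi_a}$. The tilt has density at least $\varepsilon/2$. Hence $\pi_e=\max_{R/2\le r'\le R}\mathbb P(|m_e^{r'}|>\zeta)$ satisfies

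$$\pi_e\le C_\zeta\big(\tau^r+d_r(i)+\sqrt{\gamma_i}\big)\qquad(0\le r\le R/2).$$

Let $r$ be the first index with $d_r(i)>\tau^r$. If $r\ge1$, apply the bound at $r-1$ and use $\tau^{2r}<\tau^rd_r(i)$. If $r=0$, use $\pi_e^2\le1<d_0(i)$. If there is no such index, apply the bound at $R/2$. In every case,

$$\pi_e^2\le C_\zeta\Big(\tau^R+\gamma_i+\sum_{r\le R/2}\tau^rd_r(i)\Big).$$

By the choice of $\tau$, summing over $e$ gives

$$\|\pi\|^2\le C_\zeta(D+\eta N+\tau^RN). \tag{4}$$

*Step 3: linearization.* For $e=(i\to a)$, let $\mathcal N(e)$ consist of the edges $(j\to b)$ with $b\ni i$ and $j\ne i$. Those with $b\ne a$ are the *children* of $e$. Let $R/2<r\le R$, and abbreviate $m_j=m_{j\to b}^{r-1}$. The BP recursion reads

$$m_e^r=\sum_{\text{children}}\pm(1-\varepsilon)\theta\,\xi_bm_j+O\Big(|f_i|+\sum_{\mathcal N(e)}m_j^2\Big). \tag{5}$$

On squaring, we must bound cross terms. For distinct children $(j\to b)$ and $(j'\to b')$, consider

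$$T=\xi_b\xi_{b'}x_jx_{j'}\Big/\prod_{b''\ni i}\phi_{b''}^{\xi_{b''}} .$$

It is bounded and has mean zero under $\mu$, so $|\mathbb ET|\le C\sqrt{\mathsf k(B_1(i))}$.

Now resample the block of $i$, and condition on the labels and on the spins at distance at least $r$ from $i$. The spins of the active clauses at $i$ then have law proportional to $e^{f_ix_i}\prod\phi_{b''}\prod_l(1+m_lx_l)$. The conditional mean of $T$ is therefore

$$\xi_b\xi_{b'}m_jm_{j'}\Big(1+O\Big(\sum_{\mathcal N(e)}|m_l|\Big)\Big).$$

It follows that

$$|\mathbb E\,\xi_b\xi_{b'}m_jm_{j'}|\le C\Big(\sqrt{\mathsf k(B_1(i))}+\sqrt{\gamma_i}+\sum_{\mathcal N(e)}\mathbb E|m_l|^3\Big).$$

Also $\mathbb E|m_{e'}^{r-1}|^3\le\zeta q_{e'}^{r-1}+\pi_{e'}$. Let $\mathsf A$ and $\mathsf N$ be the 0–1 matrices of the child relation and of $\mathcal N$. Squaring (5) gives, entrywise,

$$q^r\le(\theta^2\mathsf A+C\zeta\mathsf N)\,q^{r-1}+C(\mathsf N\pi+y),\qquad y_e=|f_i|+\sqrt{\mathsf k(B_1(i))}+\sqrt{\gamma_i}. \tag{6}$$

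Here $C$ does not depend on $\zeta$, and $\|y\|^2\le C(D+\eta N)$ by Lemma 3.

The row and column sums of $\mathsf A^k$ are at most $\Delta\max_i|B_k(i)|$. By (2), $\|(\theta^2\mathsf A)^k\|\le1/4$ for some fixed $k$. Since $\mathsf A$ and $\mathsf N$ have bounded norms, we can fix $\zeta$ so that $\|(\theta^2\mathsf A+C\zeta\mathsf N)^k\|\le1/2$. Iterating (6) from $R/2$ to $R$ and using (4) proves the lemma. ∎

### 4.4 Proofs of the Proposition and of Theorem 2

*Relaxation.* Condition on which variables resample. This conditioning can only lower the final entropy. Resampling increases $n\mathcal F$ by the conditional relative entropy of the chosen blocks with respect to their Gibbs law. That law is a product over the blocks. By superadditivity and convexity, the increase is at least the sum of their $\gamma_i$. Since $|u_i'-u_i|\le2p$, inequality (3) gives

$$D'\le D-p\sum_{i\text{ of the colour}}\gamma_i+4\Lambda p^2N .$$

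If $\sum_i\gamma_i>\eta N$, take the best colour and $p=\eta/(8\Lambda\chi)$. This lowers $D$ by at least $\eta^2N/(16\Lambda\chi^2)$. Since $D\ge0$, repeating the step with updated fields leads to $\sum_i\gamma_i\le\eta N$.

*Insertion.* Activating $a$ multiplies the partition function of its three blocks by $\phi_a(m)$, the multilinear extension of $\phi_a$ evaluated at $(m^R_{i\to a})_{i\in a}$. Condition on the old and new labels and apply the Gibbs variational principle to the resampled blocks. An insertion then lowers $\mathcal F$ by at most $p\sum_a\ell_a$, where the sum is over the colour and

$$\ell_a=-\mathbb E\big[(1-\xi_a)\ln\phi_a(m)\big].$$

Suppose $\mathbb P(\xi_a=0)\ge\varepsilon$. We have $-\ln\phi\le1-\phi+C(\phi-1)^2$, and $\phi_a(m)-1$ contains only monomials of degree at least two. Given $\xi_a=0$, the three messages are independent by (I), and

$$\mathbb E[m^R_{i\to a}\mid\xi_a=0]=\mathbb E[x_i\mid\xi_a=0]+O(\sqrt{\gamma_i})=O\big(\sqrt{\mathsf k(B_1(i))}+\sqrt{\gamma_i}\big).$$

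Hence

$$\ell_a\le C\sum_{i\in a}\big(\mathsf k(B_1(i))+\gamma_i+(q^R_{i\to a})^2\big). \tag{7}$$

A *sweep* makes one insertion for each colour, all with the same $p$ and $f$. It alters the state on a given ball $B_R(a)$ with probability at most $C_Rp$. So $u_i$ and $\ell_a$ change by at most $C_Rp$ during the sweep. If $\sum_i\gamma_i\le\eta N$ at its start, then (3), (7) and Lemmas 3 and 4 give

$$D'\le D+Cp\,(D+\eta N+\kappa^RN)+C_Rp^2N. \tag{8}$$

*The schedule.* Alternate between relaxing until $\sum_i\gamma_i\le\eta N$ and making one sweep. Stop when $\mathbb P(\xi_a=0)<\varepsilon$. There are at most $1+p^{-1}\ln(1/\varepsilon)$ sweeps, so (8) gives, throughout,

$$D\le C(\eta+\kappa^R+C_Rp)N .$$

The factor $C$ does not depend on $R$. Choosing $R$ and $\eta$ first and $p$ afterwards makes $D/N$ as small as we wish.

The total number of moves is bounded in terms of these parameters, and we choose $g$ last. The numbers $u_i$ and $\gamma_i$ are computed from boundedly many coins each, which gives the running time.

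By Lemma 3, the final law on $B_r(i)$ is close to $\mu$ on average over $i$. The spin law of $\mu$ tends to the broadcast measure as $\varepsilon\to0$. By convexity, $\mathbb E_\mu[\xi_a\ln\phi_a]\le c$. On the graph itself we therefore have

$$H(x)\ge N\ln2-D-\mathbb E\ln W\ge N\ln2-cM-D-C\sqrt{ND}.$$

This proves the Proposition. ∎

For Theorem 2, note that $|B_r(i)|\le2\cdot10^r$ and $10\,\theta^2<0.56$. Together with Lemma 2, this shows that graphs of degree at most 6 and large girth are good, with absolute constants $A_0,\rho$.

Apply the Proposition with $r=1$ and error $\delta'\ll\delta^2$. The expected number of violations is at most $6\delta'N$. If $Z$ assignments violate at most $\delta N$ clauses, Markov's inequality gives

$$H(x)\le\ln2+\ln Z+(6\delta'/\delta)N\ln2 .$$

This is the required bound for large $N$. For bounded $N$, large girth makes the graph a forest, and the broadcast measure itself has entropy $N\ln2-cM$. ∎

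## 5 Results for random AdSAT

### 5.1 Large deviations on regular instances

It was suggested in [1] that entropies below the balanced value occur only on a factorially small fraction of regular graphs. Theorem 2 proves this for near-solutions at small degree.

**Corollary.** *Fix $L\le6$ and $\delta>0$. With probability $1-e^{-\Omega(N\ln N)}$, a random $L$-regular graph with $K=3$ has, for all negations, at least $e^{N(\ln2-cL/3-\delta)}$ assignments violating at most $\delta N$ clauses.*

*Proof.* Take $g$ from Theorem 2 with error $\delta/2$. If at most $\delta N/2$ clauses lie on cycles shorter than $g$, delete them and apply the theorem. Otherwise there are $k=\lfloor\delta'N\rfloor$ disjoint short cycles, for a small constant $\delta'>0$. In the configuration model, the expected number of such families is at most $C^k/k!$. ∎

### 5.2 The satisfiability threshold

We now prove Theorem 3. Every event that we require of the graph concerns only its geometry, so the argument covers all negations at once.

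*Small sets are sparse.* In both ensembles, the expected number of sets of $n$ variables containing at least $m=\lceil(1+\gamma)n/2\rceil$ clauses, for $0<\gamma\le1$, is at most

$$\binom Nn\binom Mm\left(\frac nN\right)^{3m}\le\big[C(n/N)^\gamma\big]^n .$$

Take $\gamma=1/(5\ell)$. For fixed $\ell$, with high probability every nonempty set $U$ of at most $\kappa_\ell N$ variables satisfies

$$2e(U)<\Big(1+\frac1{5\ell}\Big)|U|. \tag{9}$$

Here $e(U)$ counts the clauses inside $U$, and $\kappa_\ell=C_2^{-\ell}$ for an absolute constant $C_2$.

*Few variables are frozen.* Call the root of a tree frozen if the spins at depth $r$ determine its value among solutions. Let $\omega_r$ be the broadcast probability of this event, maximized over the negations and the root value. Then $\omega_r\le\sigma_r$, so $\mathbb E\omega_r\to0$ by Lemma 2.

A frozen root needs a clause whose two children are both frozen. Hence $\mathbb E\omega_{r+1}\le6(\mathbb E\omega_r)^2$ on the Poisson tree, and the same recursion holds for the maximum over trees of degree at most 6. The decay is therefore doubly exponential. Fix $r$ such that, with $\ell=2r+2$, this quantity is below $\kappa_\ell/(20\ell)$.

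*A near-solution.* Choose $\rho<1$ larger than $\rho_0$ and than $10.8\,\theta^2\approx0.602$. By Lemma 2 with $d=3\alpha$, Markov's inequality and local convergence, the fraction of variables failing the conditions of $g$-goodness is $O(1/A_0)+o(1)$. The implied constant does not depend on $g$.

Delete all clauses containing such variables. The remaining graph is $g$-good. Since $|B_{r+1}|$ has finite second moment on the limiting tree, taking $A_0$ large makes the fraction of affected $r$-balls arbitrarily small. Apply the Proposition to the remaining graph to obtain $x$.

Call $i$ *bad* unless, in the original graph, $B_r(i)$ is a tree, $x$ satisfies all its clauses, and $i$ is not frozen in it. For large $A_0$ and small $\delta$, the set $U_0$ of bad variables has expected size at most $\kappa_\ell N/(10\ell)$. After at most two attempts on average, $5\ell|U_0|\le\kappa_\ell N$. If $U_0$ is empty, we are done.

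*Closing the bad set.* Start with $U=U_0$ and repeat the following steps while one applies.

- If a clause has exactly two variables in $U$, add its third variable.
- If two distinct clauses meeting $U$ are the ends of a path that avoids $U$ and has at most $\ell$ clauses, add all variables of the clauses on this path.

A step involving $m$ clauses adds at most $2m-1$ variables. So it raises $2e(U)-|U|$ by at least one, and raises $|U|$ by less than $2\ell$. After $2|U_0|$ steps we would have $2e(U)-|U|\ge|U_0|$ and $|U|\le5\ell|U_0|$, contradicting (9). The process therefore stops earlier, with $|U|\le\kappa_\ell N$.

*Repair.* By (9) and Hall's theorem, the clauses inside $U$ can be matched to distinct variables of $U$. Reassign $U$ so as to satisfy them.

For each clause $a$ with exactly one variable in $U$, choose a variable $j\in a\setminus U$. Let $T_a$ be the branch of the tree $B_r(j)$ away from $a$. Because the process has stopped, these branches avoid $U$ and are pairwise disjoint.

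Since $j$ is not frozen, we can change $x$ at depths less than $r$ in $T_a$ so that $j$ satisfies $a$ and all clauses of $T_a$ remain satisfied. No other clause contains a changed variable. Every remaining clause avoids $U_0$, and so was already satisfied. This proves Theorem 3. ∎

## 6 Discussion and conclusions

For $K=3$, short cycles decide how far the picture of [1] extends. Already at degree 4, there are graphs on which balancing achieves nothing while other negations force a constant fraction of violations, and recognizing these graphs is $\Sigma_2^p$-hard. At degree at most 6 and large girth, the balanced Bethe entropy is an asymptotic lower bound for near-solutions on every graph. In that range of degrees, the gap in Theorem 1 cannot stay bounded away from zero as the girth grows.

Theorem 3 shows that the adversary's successes at $L=6$ in [1, 2], and near $\alpha=1.6$ in [2], are finite size effects. It does not reach the predicted value $\alpha_a\approx3.39$, nor does it decide the weaker estimate $\alpha_a<2.70$ of [2]. The restriction comes from Lemma 2, which lets the adversary choose negations separately for each root. On a finite graph one choice must serve all roots, and exploiting this seems the natural next step.

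## References

[1] M. Castellana and L. Zdeborová, Adversarial satisfiability problem, arXiv:1011.1273.

[2] M. Bardoscia, D. Nagaj and A. Scardicchio, The SAT-UNSAT transition in the adversarial SAT problem, arXiv:1310.0967.

[3] C. A. Tovey, A simplified NP-complete satisfiability problem, *Discrete Appl. Math.* 8 (1984).

[4] J. Kratochvíl, P. Savický and Z. Tuza, One more occurrence of variables makes satisfiability jump from trivial to NP-complete, *SIAM J. Comput.* 22 (1993).

[5] P. Erdős, A. L. Rubin and H. Taylor, Choosability in graphs, *Congr. Numer.* 26 (1980).

[6] C. R. Laumann, A. M. Läuchli, R. Moessner, A. Scardicchio and S. L. Sondhi, Product, generic, and random generic quantum satisfiability, *Phys. Rev. A* 81 (2010) 062345.

[7] A. Galanis, D. Štefankovič and X. Zhang, Sampling solutions of random k-SAT up to the reconstruction threshold, arXiv:2612.35227.

[8] I. Haviv, O. Regev and A. Ta-Shma, On the hardness of satisfiability with bounded occurrences in the polynomial-time hierarchy, *Theory Comput.* 3 (2007).

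[9] D. Achlioptas and Y. Peres, The threshold for random k-SAT is $2^k\log2-O(k)$, *J. Amer. Math. Soc.* 17 (2004).

[10] C. A. Fuchs and C. M. Caves, Mathematical techniques for quantum communication theory, *Open Syst. Inf. Dyn.* 3 (1995).

[11] H.-T. Yau, Relative entropy and hydrodynamics of Ginzburg–Landau models, *Lett. Math. Phys.* 22 (1991).

[12] L. Bowen, The ergodic theory of free group actions: entropy and the f-invariant, *Groups Geom. Dyn.* 4 (2010).

[13] Á. Backhausz, B. Gerencsér and V. Harangi, Entropy inequalities for factors of IID, *Groups Geom. Dyn.* 13 (2019).
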